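# Minimal Order of $\mathcal D$-Stability Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A region of the complex plane has order at most $k$ if its complement is the solution set of a non-strict $k\times k$ Hermitian matrix inequality affine in $s$, $s^\star$ and $ss^\star$. Such regions underlie the LMI stability test of Henrion, Bachelier and Šebek. We show that they are exactly the finite unions of sets $\{p<0\}$ with $p$ a real polynomial, and that order $k$ suffices for one polynomial of degree $k$ in each of $s$ and $s^\star$. For every other open semialgebraic region, the least order of an inner approximation with accuracy $\delta$ grows either like $\sqrt{\log(1/\delta)}$ or like $\log(1/\delta)$, up to constants depending on the region. A geometric criterion separates the two cases, and the conic sector falls in the second. The lower bounds rest on an area inequality for matrix polynomials, proved with Hermitian Yang–Mills metrics.

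**Keywords**

$\mathcal D$-stability, LMI, Semialgebraic Set, Amoeba.

## 1 Introduction

Specifications on the transient response of a linear system are often met by confining its poles to a region $\mathcal D$. Henrion, Bachelier and Šebek [10] proposed an LMI test for this property when the complement of $\mathcal D$ is given by a matrix inequality
$$B^{00}+B^{10}s+B^{01}s^\star+B^{11}ss^\star\succeq0 .$$
The dimension of their matrix variable is proportional to the size of this inequality, called its order. They described disks, half-planes, ellipses, parabolas and their unions, and observed that unions of disks and half-planes approximate any region. They singled out intersections as the main difficulty, and found no description of a conic sector.

This paper asks what order a given region requires, either exactly or to a given accuracy. Three lines of earlier work bear on the question.

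- **Exact descriptions.** The convex LMI regions of [4] have no term in $ss^\star$, and the planar sets defined by an LMI were characterized by Helton and Vinnikov [9]. With that term present, polynomials $|q_0(s)|^2-\sum|q_i(s)|^2$ with $\deg q_i<\deg q_0$ can be handled by a state-space realization, as in the theory of quadrature domains [7].
- **Basic sets.** Acquistapace, Broglia and Vélez [1], following Bröcker, Andradas and Ruiz, decide when a closed subset of a surface is defined by simultaneous polynomial inequalities. Their criterion is qualitative and says nothing about approximation when it fails.
- **Intersections of half-spaces.** Beigel, Reingold and Spielman [2] used Newman's rational functions [13] to represent the conjunction of two majority functions by one polynomial inequality of logarithmic degree. Sherstov [15] proved this degree optimal. His bound concerns a single scalar inequality. It does not carry over to matrices through the determinant, which misses an even number of negative eigenvalues.

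We prove the following.

- The regions of finite order are the finite unions of the $\Omega$-regions $\{p<0\}$ of Gutman and Jury [8]. For an irreducible $p$ taking both signs, the order equals the degree of $p$ in $s$ (Theorem 1).
- For each open semialgebraic region, the order needed for accuracy $\delta$ is bounded, or grows like $\sqrt{\log(1/\delta)}$, or grows like $\log(1/\delta)$. No other rate occurs (Theorem 2).
- A convex conic sector narrower than a half-plane has no exact description. Asymptotically, each decimal digit of accuracy costs between $0.84$ and $4$ units of order (Corollary 1).

Section 2 defines order and accuracy. Section 3 treats exact descriptions and sorts regions into three types. Section 4 proves the main result, and Section 5 works out two examples.

**Notations:** We write $s=x+jy$ and identify $\mathbb C$ with $\mathbb R^2$. A star denotes conjugate transposition, a bar entrywise conjugation, and $\|\cdot\|$ the Frobenius norm. The complement of $\mathcal D$ is $\mathcal D^C$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants as $\delta\to0$.

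## 2 Problem Statement

Let $\mathcal B_k$ be the real vector space of functions
$$B(s)=B^{00}+B^{10}s+B^{01}s^\star+B^{11}ss^\star$$
with $k\times k$ coefficients, where $B^{00}$ and $B^{11}$ are Hermitian and $B^{01}=(B^{10})^\star$. We call $B\in\mathcal B_k$ a *description of order $k$* of $\mathcal D$ if
$$\mathcal D^C=\{s\in\mathbb C: B(s)\succeq0\}.\tag{1}$$
The *order* of $\mathcal D$ is the least such $k\ge1$, or infinity if there is none. In [10] the block matrix of coefficients is also required to be non-singular with a negative eigenvalue. The Appendix shows that this at most doubles the order.

For an open region $\mathcal D\neq\emptyset,\mathbb C$ and $\delta>0$, define the compact set
$$\mathcal D_\delta=\{s:\ |s|\le1/\delta,\ \operatorname{dist}(s,\mathcal D^C)\ge\delta\}.$$
Let $k_\delta(\mathcal D)$ be the least order of a region $\mathcal E$ such that
$$\mathcal D_\delta\subset\mathcal E\subset\mathcal D.\tag{2}$$
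Thus $\mathcal E$-stability implies $\mathcal D$-stability, and it follows from $\mathcal D$-stability with margin $\delta$. The problem is to find the regions of finite order and the growth of $k_\delta(\mathcal D)$ as $\delta\to0$.

## 3 Stability Regions

### 3.1 $\Omega$-Regions

Let $\mathcal H_k$ be the space of real-valued polynomials of degree at most $k$ in each of $s$ and $s^\star$. It contains all real polynomials in $x,y$ of total degree at most $k$. An *$\Omega$-region* is a set $\{p<0\}$ with $p$ in some $\mathcal H_k$.

**Lemma 1** *For each $p\in\mathcal H_k$ there is $B\in\mathcal B_k$ such that $\det B=p$ and $B(s)$ has at least $k-1$ positive eigenvalues for every $s$.*

**Proof of Lemma 1** The case $k=1$ is trivial. For $k\ge2$, set
$$L(s)=\begin{bmatrix}-s&1&&\\&\ddots&\ddots&\\&&-s&1\end{bmatrix}\in\mathbb C^{(k-1)\times k},\qquad \eta(s)=\begin{bmatrix}1\\ s\\ \vdots\\ s^{k-1}\end{bmatrix},$$
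and $K=L^\star L\in\mathcal B_k$. The kernel of $K(s)$ is spanned by $\eta(s)$. Its $(1,1)$ cofactor equals one, so $\operatorname{adj}K=\eta\eta^\star$.

The map $\det:\mathcal B_k\to\mathcal H_k$ vanishes at $K$, where its derivative is $B\mapsto\eta^\star B\eta$. Every monomial $s^e(s^\star)^f$ with $e,f\le k$ is an entry of $\eta\eta^\star$ multiplied by $1$, $s$, $s^\star$ or $ss^\star$. Taking Hermitian parts shows that the derivative is onto. By the implicit function theorem, there are $B_\varepsilon\in\mathcal B_k$ with $\det B_\varepsilon=\varepsilon p$ and $B_\varepsilon\to K$ as $\varepsilon\to0$.

The matrix $K(s)/(1+|s|^2)$ extends continuously to the Riemann sphere, where it is everywhere positive semidefinite of rank $k-1$. Its second smallest eigenvalue therefore has a positive lower bound. Since $B_\varepsilon(s)/(1+|s|^2)$ converges to it uniformly, $B=\varepsilon^{-1/k}B_\varepsilon$ has both properties for small $\varepsilon>0$. □

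### 3.2 Regions of Finite Order

**Theorem 1** *A region has finite order if and only if it is a finite union of $\Omega$-regions. If $p_i\in\mathcal H_{k_i}$ with $k_i\ge1$, then $\bigcup_i\{p_i<0\}$ has order at most $\sum_ik_i$. If $p\in\mathcal H_k\setminus\mathcal H_{k-1}$ is irreducible in $\mathbb R[x,y]$ and takes both signs, then $\{p<0\}$ has order exactly $k$.*

**Proof** The matrix of Lemma 1 is positive semidefinite exactly where $p\ge0$. Block diagonal matrices describe unions [10], which gives the upper bound. Conversely, let $e_i(s)$ be the sum of the $i\times i$ principal minors of a description $B(s)$. Then $e_i\in\mathcal H_i$, and $B(s)\succeq0$ if and only if all $e_i(s)\ge0$.

For the last claim, let $B$ describe $\{p<0\}$ and let $r$ be the largest rank of $B(s)$. Then $e_r\ne0$, and the inertia of $B(s)$ is locally constant wherever $e_r(s)\neq0$. So both $e_r$ and $p$ vanish on the boundary of the region. This boundary disconnects the plane and hence is infinite. By Bézout's theorem $p$ divides $e_r$, so $k\le r$. □

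### 3.3 Three Types of Semialgebraic Regions

From now on, $\mathcal D\ne\emptyset,\mathbb C$ is open and semialgebraic. Choose a non-zero real polynomial $g(x,y)$ vanishing on its boundary. Let $x,y$ take complex values, and let $\Gamma\subset\mathbb P^2$ be the union of the curve $g=0$ and the line at infinity.

Blowing up real points and conjugate pairs of points over $\Gamma$ gives a map $\rho:\Sigma\to\mathbb P^2$ such that $Z=\rho^{-1}(\Gamma)$ consists of smooth curves with normal crossings. We also arrange that no two conjugate components meet at a real point. Write $\Sigma_{\mathbb R}$ for the compact surface of real points, and put
$$\widehat{\mathcal D}=\{q\in\Sigma_{\mathbb R}:\rho(q)\in\mathcal D\}.$$

Each $q\in\Sigma_{\mathbb R}$ is the origin of local coordinates $u,v$, given by real rational functions, in which $Z$ is empty, $\{v=0\}$ or $\{uv=0\}$. Each small open quadrant at $q$ lies either inside or outside $\widehat{\mathcal D}$.

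- The point $q$ is a *corner* if exactly one quadrant lies in $\widehat{\mathcal D}$.
- An irreducible component $E$ of $Z$ is *mixed* if it has real points $a$ and $b$, on no other component, such that $\widehat{\mathcal D}$ contains exactly one side of $E$ near $a$ and neither side near $b$.

The components through a corner are mixed. We say that $\mathcal D$ is of **type I** if there is no mixed component, of **type II** if there is a mixed component but no corner, and of **type III** if there is a corner. Theorem 2 will show that the type does not depend on $g$ or $\rho$.

Mixed components are the positive type changing components of [1], from which we take two results. Recall that a set is *basic closed* if it is defined by finitely many simultaneous inequalities $f_i\ge0$ with regular functions $f_i$, and *basic open* if the inequalities are strict.

- A closed semialgebraic subset of a compact non-singular real surface is basic closed if the Zariski closure of its boundary has normal crossings and no positive type changing component [1, Theorem 2.8].
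- A closed semialgebraic subset of the plane that agrees with a basic open set outside an algebraic curve is basic closed [1, Proposition 1.4].

**Lemma 2** *A region of type I has finite order.*

**Proof of Lemma 2** By the first result, the closure of $\Sigma_{\mathbb R}\setminus(\widehat{\mathcal D}\cup Z)$ is basic closed. Since $\rho$ is birational, $\mathcal D^C$ agrees with a basic open set outside a curve. It is basic closed by the second result, and Theorem 1 applies. □

## 4 Order of Approximation

Section 4.1 constructs approximations. Section 4.2 proves an area inequality, from which Section 4.3 derives matching lower bounds. Section 4.4 collects the results.

### 4.1 Upper Bounds

We use the following consequence of [3, Proposition 2.6.1].

**(P)** If a continuous semialgebraic function is positive on each member of a semialgebraic family of compact sets $A_\delta$, then for some $M$ it is at least $\delta^M$ on $A_\delta$ for all small $\delta$.

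The first construction is that of [2, 13], combined with Theorem 1.

**Lemma 3** *For regions of any type, $k_\delta(\mathcal D)=O(\log(1/\delta))$.*

**Proof of Lemma 3** For $c>0$ and $n\ge1$, let $N(t)=\prod_{l=0}^n(t+100^lc)$. Then
$$|N(-t)|\ge|N(t)|\quad(t\le0),\qquad |N(-t)|\le\tfrac{81}{121}N(t)\quad(c\le t\le100^nc).$$
The first inequality holds factor by factor. For the second, let $b\le t\le100b$ with $b=100^lc$ and $l<n$. The factors $l$ and $l+1$ contribute $(101-\lambda)/(101+\lambda)$ to the ratio, where $\lambda=t/b+100b/t\ge20$. The other factors contribute at most one.

Given functions $f_1,\dots,f_m$, choose an integer $a$ with $m(81/121)^{2a}<1$. The inequality
$$\sum_{i=1}^mN(-f_i)^{2a}\prod_{l\ne i}N(f_l)^{2a}<\prod_{l=1}^mN(f_l)^{2a}\tag{3}$$
fails if some $f_i\le0$, and holds if all $f_i\in[c,100^nc]$.

By the finiteness theorem [3, Theorem 2.7.2], $\mathcal D$ is a finite union of sets $\{f_1>0,\dots,f_m>0\}$ with polynomials $f_i$. Divide each $f_i$ by a constant times a power of $1+|s|^2$, so that $|f_i|\le1$. By (P), each point of $\mathcal D_\delta$ satisfies $\min_if_i\ge\delta^M$ for one of these sets.

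Take $c=100^{-n}\le\delta^M$ with $n=O(\log(1/\delta))$. After clearing denominators, (3) defines an $\Omega$-region of degree $O(n)$ for each set. The union of these regions satisfies (2) and has order $O(n)$ by Theorem 1. □

**Lemma 4** *If there is no corner, then $k_\delta(\mathcal D)=O(\sqrt{\log(1/\delta)})$.*

**Proof of Lemma 4** In a small coordinate box around $q\in\Sigma_{\mathbb R}$, the set $\widehat{\mathcal D}$ is an open union of quadrants, half-axes and possibly the origin. If it contains the origin, it contains the box. If it contains a half-axis, it contains the surrounding half-box. If it contains a quadrant, it contains a second one, because $q$ is not a corner. So in the box $\widehat{\mathcal D}$ is a union of sets $\{f<0\}$, with $f$ among
$$-1,\quad\pm u,\quad\pm v,\quad\pm uv,\quad\pm uv^2,\quad\pm u^2v.$$

Embed $\Sigma_{\mathbb R}$ as a real algebraic set in a Euclidean space with coordinates $z$ [3, Theorem 3.4.4]. Replace each $f$ by a polynomial in $z$ that has the same sign near $q$ and satisfies $|f|\le1$ on $\Sigma_{\mathbb R}$. Let the local representation of $\widehat{\mathcal D}$ be valid for $|z-q|<2r_q$. Finitely many balls $|z-q|\le r_q$ cover $\Sigma_{\mathbb R}$.

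For each of these balls, each of its functions $f$, and $n\ge3$, define
$$G=\phi(f)+n\left(\frac{|z-q|}{2r_q}\right)^{2n},\qquad \phi(t)=\sum_{l=0}^{n-1}\frac{2^{-nl}\,t}{t^2+4^{-nl}}.$$
The function $\phi$ has the sign of $t$, and $|\phi|\le n/2$. Hence $G<0$ forces $f<0$ and $|z-q|<2r_q$. This gives $\{G<0\}\subset\widehat{\mathcal D}$.

If $2^{-n^2}\le|t|\le1$, then $2^{nl}|t|\in[2^{-n},1]$ for some $l<n$. Thus $|\phi(t)|\ge2^{-n-1}>n4^{-n}$. It follows that $G<0$ whenever $|z-q|\le r_q$ and $f\le-2^{-n^2}$.

Apply (P) to $\max_f(-f)$ on the intersection of each ball with $\rho^{-1}(\mathcal D_\delta)$. The sets $\{G<0\}$ cover the real points over $\mathcal D_\delta$ as soon as $2^{-n^2}\le\delta^M$. So $n=O(\sqrt{\log(1/\delta)})$ suffices.

It remains to return to the plane. Each $G$ has the sign of a polynomial in $z$ of degree $O(n)$. Outside the finite set $\mathcal F\subset\mathbb R^2$ of blown-up points, the coordinates $z$ are fixed rational functions of $x,y$ with a common positive denominator. We may take this denominator to vanish on $\mathcal F$. Clearing it, with one extra power, shows that $\rho(\{G<0\})\setminus\mathcal F$ is an $\Omega$-region of degree $O(n)$. Add a fixed disk inside $\mathcal D$ around each point of $\mathcal F\cap\mathcal D$, and apply Theorem 1. □

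### 4.2 An Area Inequality

#### 4.2.1 Preliminaries

We need two published theorems.

**(A)** The *amoeba* of a complex plane curve is its image under $(u,v)\mapsto(\log|u|,\log|v|)$, taken where $uv\neq0$. For a curve of degree $d$, its area is at most $\pi^2d^2/2$ (Passare and Rullgård [14]).

**(B)** Let $(Y,\omega)$ be a compact Kähler surface, and put $\deg S=\int_Yc_1(S)\wedge\omega$. A holomorphic bundle of degree zero is *stable* if all its non-zero saturated subsheaves of smaller rank have negative degree. Such a bundle has a Hermitian metric whose Chern curvature $F$ satisfies $F\wedge\omega=0$, unique up to a constant factor (Donaldson [5], Uhlenbeck and Yau [16]).

For any Hermitian holomorphic bundle $W$ with $F\wedge\omega=0$, the form $F$ is anti-self-dual. The Chern–Weil formula [11] then reads
$$\int_Y|F|^2\,d\mathrm{vol}=-8\pi^2\int_Y\mathrm{ch}_2(W),\tag{4}$$
where $|F|^2=\sum_{a<b}\|F(e_a,e_b)\|^2$ in an orthonormal tangent frame.

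In Section 4.2, $B(x,y)$ denotes any $k\times k$ matrix polynomial of degree at most two with Hermitian coefficients. We homogenize it to a matrix of quadratic forms in $X=(X_0,X_1,X_2)$, so that $B(\bar X)=B(X)^\star$. Put $p=\det B$.

Call $B$ *generic* if $p$ and $dp$ have no common zero $X\ne0$. Generic matrices are dense, for the following reason. Matrices of corank at least two have codimension four, and evaluation at any $X\neq0$ is onto. By Bertini's theorem, the discriminant of $\det B$ is therefore a non-zero polynomial in unrestricted complex coefficients. The Hermitian coefficients are a real form of that space, so the discriminant does not vanish identically on them.

#### 4.2.2 A Vector Bundle and Its Energy

Assume that $B$ is generic and positive definite at some real point. Let $\tau:Y\to\mathbb P^2$ be the smooth double cover $w^2=p(X)$, where $w$ is a section of $\tau^*\mathcal O(k)$. It carries the antiholomorphic involution $\sigma(X,w)=(\bar X,\bar w)$.

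Let $V=\tau^*\mathcal O(-1)^k$. Define $W$ as the sheaf of meromorphic sections $a$ of $V$ for which both $wa$ and $Ba$ are holomorphic. For sections $a$ near $q$ and $b$ near $\sigma q$, put
$$\beta(a,b)(q)=b(\sigma q)^\star B(q)\,a(q).$$
This is homogeneous of degree zero, and $\beta(b,a)(\sigma q)=\overline{\beta(a,b)(q)}$.

**Lemma 5** *The sheaf $W$ is a vector bundle of rank $k$. The function $\beta(a,b)$ is holomorphic and defines a non-degenerate pairing $W_q\times W_{\sigma q}\to\mathbb C$ at every $q$. Moreover, $\int_Y\mathrm{ch}_2(W)=-k(k-1)$.*

**Proof of Lemma 5** Genericity implies that $B$ has corank at most one. Gaussian elimination gives locally
$$B=P\operatorname{diag}(1,\dots,1,w^2)\,Q$$
with $P,Q$ holomorphic and invertible. Hence $a\in W$ if and only if $Qa\in\mathcal O^{k-1}\oplus w^{-1}\mathcal O$. Likewise, $b\in W$ if and only if the row $b(\sigma\,\cdot)^\star P$ lies in $\mathcal O^{k-1}\oplus w^{-1}\mathcal O$. This proves the first two claims.

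Let $V'\cong\tau^*\mathcal O(1)^k$ be the sheaf of meromorphic sections $a$ with $Ba$ holomorphic. Locally this means $Qa\in\mathcal O^{k-1}\oplus w^{-2}\mathcal O$. Multiplication by $w$ therefore induces an isomorphism
$$V'/W\cong(W/V)\otimes\tau^*\mathcal O(k).$$
With $H=c_1(\tau^*\mathcal O(1))$, we obtain $ke^H-\mathrm{ch}\,W=e^{kH}(\mathrm{ch}\,W-ke^{-H})$. Thus
$$\mathrm{ch}\,W=k\,\frac{\cosh((k-2)H/2)}{\cosh(kH/2)}=k-\frac{k(k-1)}2H^2.$$
Finally, $\int_YH^2=2$. □

**Lemma 6** *Let $\omega$ be a Kähler form on $Y$ with $\sigma^*\omega=-\omega$. Then $W$ has a metric $h$ with $F\wedge\omega=0$ such that the linear maps $J:W_q\to W_{\sigma q}$ defined by $h(Ja,b)=\beta(a,b)$ are unitary and commute with parallel transport. Its energy is*
$$\int_Y|F|^2\,d\mathrm{vol}=8\pi^2k(k-1).\tag{5}$$

**Proof of Lemma 6** For a holomorphic bundle $S$, let $S^\dagger$ be the holomorphic bundle whose fibre at $q$ consists of the antilinear forms on $S_{\sigma q}$. A metric on $S$ identifies $S^\dagger$ with $\sigma^*S$. Because $\sigma$ is antiholomorphic, the pulled-back connection is the Chern connection of $S^\dagger$. Since $\sigma$ preserves orientation and reverses $\omega$, we have $\deg S^\dagger=-\deg S$.

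Let $S\subset W$ be a non-zero saturated subsheaf. On a smooth surface it is locally free, and it is a subbundle outside a finite set. The pairing $\beta$ gives a holomorphic map $S\to S^\dagger$. There are infinitely many fixed points of $\sigma$ at which $\beta$ is positive definite, so the determinant of this map is not identically zero. Its zero divisor has degree $-2\deg S$. Therefore $\deg S\le0$.

If $\deg S=0$, the divisor is empty and $S\to S^\dagger$ is an isomorphism. Then $W=S\oplus S^\perp$, where $S^\perp$ is the kernel of $W\to S^\dagger$, and $\beta$ is non-degenerate on both summands. Repeating the argument writes $W$ as a $\beta$-orthogonal sum of stable bundles. Each summand $S$ has degree zero, being isomorphic to $S^\dagger$.

Give each summand the metric from (B). The induced metric on $S^\dagger$ has curvature $\sigma^*F$, and $\sigma^*F\wedge\omega=0$. By uniqueness, $J$ is a constant multiple of an isometry on $S$. Replacing $h$ by $\lambda h$ replaces $J$ by $J/\lambda$, so we can make it an isometry. A holomorphic isometry preserves Chern connections. The orthogonal sum of these metrics is the required $h$, and (5) follows from (4) and Lemma 5. □

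#### 4.2.3 Energy on a Torus

**Lemma 7** *In the setting of Lemma 6, let $T\subset Y$ be a smooth torus with angular coordinates $\theta=(\theta_1,\theta_2)$, on which $\sigma$ acts by $\theta\mapsto-\theta$. Suppose $\beta$ has at least two negative eigenvalues at $(0,0)$ and is positive definite at $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$. Then $F_T=F(\partial_{\theta_1},\partial_{\theta_2})$ satisfies*
$$\int_T\|F_T\|^2\,d\theta\ge2.$$

**Proof of Lemma 7** At a fixed point, $J$ is unitary and self-adjoint, with the inertia of $\beta$. So $J=I$ at three of the fixed points, and $J_{(0,0)}$ has the eigenvalue $-1$ at least twice.

Let $U(t)$ be the holonomy of the circle $\theta_2=t$, based at $\theta_1=0$. For $t\in\{0,\pi\}$, let $P_\pm$ be parallel transport along this circle from $\theta_1=0$ to $\theta_1=\pm\pi$. The involution exchanges the two paths, so
$$P_-J_{(0,t)}=J_{(\pi,t)}P_+=P_+.$$
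Hence $U(t)=P_-^{-1}P_+=J_{(0,t)}$ for these two values of $t$.

On the cylinder $0\le\theta_2\le\pi$, choose a unitary frame that is parallel in the $\theta_2$ direction. The connection is then $d+A\,d\theta_1$, with $F_T=-\partial A/\partial\theta_2$. Variation of constants gives
$$\|U'(t)\|\le\int_0^{2\pi}\|F_T(\theta_1,t)\|\,d\theta_1.$$
Shortest paths from $I$ in the unitary group are one-parameter subgroups. Every path from $J_{(0,0)}$ to $I$ therefore has length at least $\pi\sqrt2$.

The same argument applies to the other cylinder, so $\int_T\|F_T\|\,d\theta\ge2\pi\sqrt2$. The Cauchy–Schwarz inequality gives the claim. □

#### 4.2.4 The Inequality

Let $\Lambda\subset\mathbb R^2$ be open. A *chart of degree $m$ over $\Lambda$* is a holomorphic map
$$\psi:\{(u,v):(\log|u|,\log|v|)\in\Lambda\}\to\mathbb C^2$$
that commutes with conjugation and has a left inverse $(\Phi_1/\Phi_0,\Phi_2/\Phi_0)$. Here the $\Phi_i(x,y)$ are real polynomials of degree at most $m$, and $\Phi_0\circ\psi$ has no zeros.

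Each $\xi\in\Lambda$ gives four real points $\psi(\pm e^{\xi_1},\pm e^{\xi_2})$. Let $\Lambda(B)$ be the set of $\xi$ for which $B\not\succeq0$ at the point with signs $(+,+)$ and $B\succeq0$ at the other three.

**Lemma 8** *For every $k\times k$ matrix polynomial $B$ of degree at most two with Hermitian coefficients, and every chart of degree $m$,*
$$\operatorname{Area}\Lambda(B)\le\pi^2\big(2m^2k^2+k(k-1)\big).\tag{6}$$

**Proof of Lemma 8** It suffices to bound the area of a non-empty compact set $A\subset\Lambda(B)$. Add a small positive multiple of $I$ to $B$ and then perturb it. We may thus assume that $B$ is generic, that $A\subset\Lambda(B)$ still holds, and that the three semidefinite matrices are positive definite for all $\xi\in A$.

*Step 1: the amoeba.* The zeros of $p\circ\psi$ lie in the image of the curve $p=0$ under $(\Phi_0:\Phi_1:\Phi_2)$, hence on a curve of degree at most $2mk$. By (A), the amoeba of this curve has area at most $2\pi^2m^2k^2$. It remains to show that each compact $A'\subset A$ disjoint from the amoeba has area at most $\pi^2k(k-1)$.

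*Step 2: lifting tori.* For $\xi\in A'$, the function
$$f(\theta)=p\big(\psi(e^{\xi_1+j\theta_1},e^{\xi_2+j\theta_2})\big)$$
has no zeros and satisfies $f(-\theta)=\overline{f(\theta)}$. Its winding number along a coordinate circle through two fixed points is even exactly when $f$ has the same sign at both. As $f$ is positive at three fixed points, both winding numbers are even and $f(0,0)>0$. Thus $B$ has at least two negative eigenvalues at $\theta=(0,0)$.

Also, $f$ has a continuous square root $w(\theta)$. It is real at the fixed points, so $w(-\theta)=\overline{w(\theta)}$. The two choices $\pm w$ give two disjoint tori in $Y$, both satisfying the hypotheses of Lemma 7. Tori from different $\xi$ are disjoint because $\psi$ is injective. Their union $\mathcal T$ over $A'$ is compact, and $(\xi,\theta)$ are local coordinates on $Y$ along $\mathcal T$.

*Step 3: choice of Kähler form.* Fix a Kähler form $\omega'$ on the projective surface $Y$ with $\sigma^*\omega'=-\omega'$. One is obtained from any Kähler form by subtracting its pull-back under $\sigma$. Homogenize the $\Phi_i$ to degree $m$, and put
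$$\omega_\varepsilon=\tau^*\Big(j\partial\bar\partial\log\big(|\Phi_0|^2+|\Phi_1|^2+|\Phi_2|^2+\varepsilon\|X\|^{2m}\big)\Big)+\varepsilon\omega'.$$
For $\varepsilon>0$ this is a Kähler form reversed by $\sigma$.

As $\varepsilon\to0$, it converges uniformly on $\mathcal T$ to $j\partial\bar\partial\log(1+|u|^2+|v|^2)$. The limiting potential depends only on $\xi$, so the limiting metric has the form $\sum G_{ab}(d\xi_ad\xi_b+d\theta_ad\theta_b)$ with $G\succ0$. Hence both the volume density and the Gram determinant $\gamma$ of $\partial_{\theta_1},\partial_{\theta_2}$ tend to $\det G$.

*Step 4: comparing energies.* Apply Lemma 6 to $\omega_\varepsilon$. Anti-self-duality gives $F(e_1,e_2)=-F(e_3,e_4)$ in every oriented orthonormal frame. Taking $e_1,e_2$ tangent to a torus, we get $|F|^2\ge2\|F_T\|^2/\gamma$.

There are two tori over each $\xi\in A'$, so (5) and Lemma 7 yield
$$8\pi^2k(k-1)\ge(2-o(1))\int_{\mathcal T}\|F_T\|^2\,d\theta\,d\xi\ge(8-o(1))\operatorname{Area}A'.$$
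Letting $\varepsilon\to0$ completes the proof. □

**Remark 1** The link between the four signs of a scalar polynomial and its amoeba is familiar from the theory of Harnack curves, cf. [12]. Applying it with (A) to each of $e_1,\dots,e_k$ from Theorem 1 bounds the area only by $O(k^3)$. That would give exponents $1/3$ and $2/3$ in the lower bounds below. The energy argument supplies the sharp exponents $1/2$ and $1$.

### 4.3 Lower Bounds

**Lemma 9** *There is $c>0$, depending on $\mathcal D$, such that for small $\delta$ we have $k_\delta(\mathcal D)\ge c\log(1/\delta)$ if there is a corner, and $k_\delta(\mathcal D)\ge c\sqrt{\log(1/\delta)}$ if there is a mixed component.*

**Proof of Lemma 9** In each case we construct real rational functions $u,v$ mapping a conjugation-invariant open subset of $\Sigma$ biholomorphically onto a domain $\mathcal U$, with two properties:

- the curve $Z$ corresponds to $\mathcal U\cap\{uv=0\}$;
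- a real point with $uv\ne0$ lies in $\widehat{\mathcal D}$ if and only if $u>0$ and $v>0$.

At a corner, use the local coordinates with suitable signs, and take $\mathcal U=\{|u|<\varepsilon,\ |v|<\varepsilon\}$.

Now let $E$ be a mixed component, with points $a,b$ as in Section 3.3. The quotient of the Riemann surface $E$ by conjugation is a connected surface bounded by the real points of $E$. Join small boundary arcs around $a$ and $b$ by a thin band through the interior. The preimage of this band is an annulus in $E$ whose real points are the two arcs.

Map the annulus conformally onto $\{1/r<|\zeta|<r\}$. Conjugation becomes an anticonformal involution fixing two arcs, so after a rotation it is $\zeta\mapsto\bar\zeta$. We may take $\zeta>0$ on the arc through $a$ and $\zeta<0$ on the arc through $b$.

By Runge's theorem on Riemann surfaces [6], a function holomorphic near a compact subset of $E$ is a uniform limit on that set of meromorphic functions on $E$. Approximate $\zeta$ on a smaller closed annulus, and average the approximant with its conjugate. This gives a real rational function $u$ on $E$. If the approximation is close enough, $u$ has a holomorphic inverse near the unit circle. This inverse sends positive numbers to the first arc and negative numbers to the second.

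Extend $u$ to a real rational function on $\Sigma$, and choose a real rational function $v$ with a simple zero along $E$. At all but finitely many points of $E$, the pair $(u,v)$ is a system of local coordinates in which $Z=\{v=0\}$. Multiply $u$ by a positive constant close to one, so that the loop $|u|=1$ in the annulus avoids the exceptional points.

The map $(u,v)$ is injective on this loop and locally biholomorphic along it. It is therefore biholomorphic from a neighbourhood of the loop onto
$$\mathcal U=\{e^{-\varepsilon}<|u|<e^\varepsilon,\ |v|<\varepsilon\}$$
for small $\varepsilon$. After changing the sign of $v$ if necessary, both properties hold.

In either case, $\psi=\rho\circ(u,v)^{-1}$ is a chart on $\mathcal U\setminus\{uv=0\}$, of some degree $m$ independent of $\delta$. The functions $x$, $y$ and $1/g$ pull back to meromorphic functions with poles only on $uv=0$. After shrinking $\varepsilon$, they are bounded by a constant times a power of $1/|uv|$. By the mean value inequality, there is $c'>0$ such that every $s\in\mathcal D$ satisfies
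$$\operatorname{dist}(s,\mathcal D^C)\ge\min\{1,\ c'|g(s)|(1+|s|)^{-\deg g}\}.$$
Hence there is $\alpha>0$ such that, for small $\delta$, we have $\psi(u,v)\in\mathcal D_\delta$ for all real $(u,v)\in\mathcal U$ with $u,v\ge\delta^\alpha$.

Let $B$ describe a region satisfying (2), and put $\ell=\alpha\log(1/\delta)+\log\varepsilon$. For a corner, $\Lambda(B)$ contains a square of side $\ell$. For a mixed component, it contains a rectangle with sides $2\varepsilon$ and $\ell$. Both bounds now follow from (6). □

### 4.4 Main Result

Lemmas 2, 3, 4 and 9 together prove the following.

**Theorem 2** *Let $\mathcal D\neq\emptyset,\mathbb C$ be an open semialgebraic region.*

- *If $\mathcal D$ is of type I, it has an exact description (1), and $k_\delta(\mathcal D)$ is bounded.*
- *If $\mathcal D$ is of type II, then $k_\delta(\mathcal D)\asymp\sqrt{\log(1/\delta)}$.*
- *If $\mathcal D$ is of type III, then $k_\delta(\mathcal D)\asymp\log(1/\delta)$.*

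*The implied constants depend on $\mathcal D$. Regions of types II and III have no exact description.*

## 5 Illustration

### 5.1 Conic Sector

For $0<\vartheta<\pi/2$, let
$$u=-x\sin\vartheta-y\cos\vartheta,\qquad v=-x\sin\vartheta+y\cos\vartheta.$$
The sector $\mathcal S=\{u>0,\ v>0\}$ consists of the poles with damping ratio greater than $\cos\vartheta$. Its vertex is a corner, and the constants can be made explicit.

**Corollary 1** *The sector $\mathcal S$ has no description (1). For $\delta>0$ with $2\delta^2<\sin2\vartheta$,*
$$\frac1{\pi\sqrt3}\log\frac{\sin2\vartheta}{2\delta^2}\ \le\ k_\delta(\mathcal S)\ \le\ 4\lceil\log_{10}(1/\delta)\rceil+4.$$

**Proof** In $\mathcal S$, the distance to the complement is $\min(u,v)$, and
$$\max(u,v)\le|s|\le\frac{u+v}{\sin2\vartheta}.$$
So $\mathcal S_\delta$ contains all points with $\delta\le u,v\le\sin(2\vartheta)/(2\delta)$. The linear chart has $m=1$, and (6) bounds the area of the corresponding logarithmic square by $3\pi^2k^2$. This gives the lower bound.

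On $\mathcal S_\delta$ we have $\delta\le u,v\le1/\delta$. Use (3) with $f_1=u$, $f_2=v$, $a=1$, $c=\delta$ and $n=\lceil\log_{10}(1/\delta)\rceil$. This is allowed because $2(81/121)^2<1$. The polynomial has total degree at most $4(n+1)$, and Theorem 1 gives the upper bound. □

For $\vartheta=\pi/4$ and $\delta=10^{-6}$, the minimal order lies between $5$ and $28$.

Unions of first order regions are far more expensive. Only disks fit inside $\mathcal S$, and those meeting the segment $\{u=\delta,\ 1\le v\le2\}$ have bounded radius. Each covers a length $O(\sqrt\delta)$ of the segment, so at least a constant times $\delta^{-1/2}$ disks are needed.

### 5.2 Cassini Ovals

For $0<a<1$, the region $\{|s^2-1|<a\}$ is bounded by two smooth ovals around $\pm1$. It is described by
$$B(s)=\begin{bmatrix}ss^\star+1-a&s+s^\star\\ s+s^\star&ss^\star+1+a\end{bmatrix},$$
since the lower right entry is positive and $\det B=g:=|s^2-1|^2-a^2$.

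With $t=s^\star$ we have $g=(s^2-1)t^2-(s^2-1+a^2)$. The two coefficients are coprime, and their ratio is not a square in $\mathbb C(s)$. So $g$ is irreducible over $\mathbb C$, and the order is exactly two by Theorem 1.

Now intersect this region with the left half-plane, keeping only the oval around $-1$. The curve $g=0$ has no real affine singular point, so the resolution can leave $\mathbb R^2$ unchanged. The new region is bounded with smooth boundary, and there is no corner. The curve $g=0$ is mixed, because the region lies on one side of the left oval and on neither side of the right one.

The region is thus of type II, and $k_\delta\asymp\sqrt{\log(1/\delta)}$. In particular, an intersection of two regions of finite order can have infinite order even when their boundaries are disjoint.

## 6 Conclusion

The matrix inequalities of [10] describe exactly the finite unions of $\Omega$-regions. Every other open semialgebraic region is approximated at order $k$ with best accuracy $e^{-\Theta(k^2)}$ or $e^{-\Theta(k)}$, according to whether its resolved boundary has no corner or has one. The lower bounds concern a single description (1). They do not prevent one from testing an intersection by a separate LMI for each of its members.

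Two questions remain open here. The constants in Corollary 1 differ by a factor of about $4.7$, and the exact constant is not determined. Also, Theorem 1 gives the exact order for one irreducible inequality, but only an upper bound for unions.

## Appendix

Given $B\in\mathcal B_k$, choose $t>0$ with $B^{11}+t^2I\succ0$, and put
$$\widetilde B(s)=\begin{bmatrix}B(s)+t^2ss^\star I&ts^\star I\\ tsI&I\end{bmatrix}\in\mathcal B_{2k}.$$
By a Schur complement, $\widetilde B$ describes the same region as $B$. Its coefficient matrix is
$$\begin{bmatrix}\widetilde B^{00}&\widetilde B^{01}\\ \widetilde B^{10}&\widetilde B^{11}\end{bmatrix}=\begin{bmatrix}B^{00}&0&B^{01}&tI\\0&I&0&0\\B^{10}&0&B^{11}+t^2I&0\\tI&0&0&0\end{bmatrix},$$
which is non-singular and indefinite. The extra requirement in [10] therefore changes neither the class of regions nor the rates in Theorem 2.
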